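# Amenability and the Complexity of Invariant Linear Programming, with Applications to Farkas and Kuhn-Tucker Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite systems of rational linear inequalities among translates of bounded unknown functions on a finitely generated group $G$. If $G$ is amenable, averaging turns such a system into an ordinary linear program. We prove converses for every non-amenable $G$. If both left and right translates are allowed, solvability is undecidable, already for equations. If only right translates are allowed, solvability is PSPACE-hard, even approximately, and every real algebraic number is an optimal value. Consequently $G$ is amenable if and only if the two-sided problem over $G$ is decidable, if and only if the one-sided problem over $G\times G$ is decidable. When $G$ contains a non-abelian free group, the one-sided problem over $G$ is itself undecidable.

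**Keywords:** Amenability; Invariant linear programming; Farkas theorem; Kuhn-Tucker theorem; Undecidability; Lossless expander.

## 1. Introduction

Invariant means make it possible to solve a convex problem without losing its symmetry. Boccuto [1] uses them to obtain invariant Hahn-Banach, Farkas and Kuhn-Tucker theorems in ordered vector spaces, continuing work of Silverman [2], Chojnacki [3], and Boccuto and Candeloro [4]. Averaging also underlies algorithms for symmetric finite linear programs [5], the decidability of orbit-finite linear programming [6], and recent results on optimization under amenable symmetry [7].

Amenability is known to be necessary for the existence of invariant solutions ([4], [1, Remark 4.3]). For example, every Cayley graph of a non-amenable group carries a bounded flow of divergence one, and no such flow is invariant ([8], see also [9]). These results show that averaging fails. They leave open whether some other finite reduction, or some other kind of multiplier, could take its place.

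In this paper we study that question for linear programs on a finitely generated group $G$. The first row of the following table is the classical averaging argument. The other rows are our results.

| Group | Solvability, right translates | Solvability, left and right translates | Finite optimal values, right translates |
|---|---|---|---|
| amenable | polynomial time | polynomial time | rational |
| non-amenable | PSPACE-hard | undecidable | include all real algebraic numbers |
| containing the free group $F_2$ | undecidable | undecidable | include non-computable numbers |

The second row requires no hypothesis on subgroups or on the word problem. To our knowledge, amenability has not previously been characterized by the decidability of linear programming. The picture is quite different from that for discrete constraints on groups ([10, 11]). Tiling is undecidable on $\mathbb Z^2$ and decidable on free groups, while for linear programming the reverse holds.

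Our main tool is a family of equivariant averaging operators, computable in polynomial time, whose rows have almost disjoint supports. The closest earlier result is that of Bartholdi and Kielak [12]: over the group algebra of a non-amenable group, some free module embeds in a free module of smaller finite rank. We need positivity, norm estimates and polynomial size as well. To obtain them we adapt to groups the lossless expander construction of Golowich [13] and of Cohen, Roth and Ta-Shma [14]. The idea that a product of two non-amenable groups can support computation appears, for subshifts, in Barbieri, Sablik and Salo [15].

## 2. Preliminaries

Throughout, $G$ is a group with a fixed finite generating set, and $[n]=\{1,\dots,n\}$. The group is not part of the input of any algorithm. We abbreviate "computably enumerable" to c.e.

A *two-sided system* over $G$, in the unknowns $x_1,\dots,x_n:G\to\mathbb R$, is a finite list of conditions

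$$\sum_\nu a_\nu\,x_{i_\nu}(f_\nu\, g\, h_\nu)\le b\qquad\text{for every } g\in G. \tag{1}$$

Here the sum is finite, $a_\nu,b\in\mathbb Q$, and $f_\nu,h_\nu$ are words in the generators and their inverses. An equation is a pair of opposite inequalities. The system is *one-sided* if all the $f_\nu$ are empty. It is *boxed* if it contains bounds $-C\le x_i\le C$ for every $i$.

A *solution* always means a **bounded** solution. The *value* of a system is the supremum of $\inf_g x_1(g)$ over its solutions. For $p\le n$, its *shadow* in $\mathbb R^p$ is the set of $t$ for which some solution has $x_1\equiv t_1,\dots,x_p\equiv t_p$.

For a one-sided system, the constraint map commutes with left translations and the objective is invariant. These systems are thus linear instances of the kind of program studied in [1, Section 4]. If all words of a one-sided system lie in a subgroup $H$, then solvability and shadows are the same over $H$ and over $G$. Indeed, a solution can be restricted to $H$, or copied from $H$ to each left coset.

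The *approximate problem* over $G$ has as input a one-sided system with integer coefficients and an integer $k\ge1$, all numbers being written in unary. It asks to distinguish two cases:

* *positive*: there is a solution with values in $[0,1]^n$;
* *negative*: there is no such solution even after adding $1/k$ to every right-hand side.

Restricting a system to constant functions gives a finite system $\bar A\xi\le b$, $\xi\in\mathbb R^n$.

**Proposition 2.1.** *If $G$ is amenable, a two-sided system has the same solvability, value and shadows as $\bar A\xi\le b$. In particular, solvability is decidable in polynomial time, finite values are rational, and shadows are rational polyhedra.*

**Proof.** Let $m$ be a two-sided invariant mean on $\ell^\infty(G)$ (see [16]). If $x$ is a solution, applying $m$ to (1) shows that $\xi_i=m(x_i)$ solves $\bar A\xi\le b$. Moreover $m(x_1)\ge\inf x_1$, and $m$ preserves constants. The remaining assertions are standard linear programming [17]. □

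We use the following known results.

**(K)** (Kesten [18].) If $s_1,\dots,s_r$ is a symmetric generating list of a non-amenable group, the operator $Pf(g)=r^{-1}\sum_i f(gs_i)$ has norm less than $1$ on $\ell^2$.

**(H)** (M. Hall [19].) Let $\kappa\ge1$ be an integer. Suppose that the left vertices of a bipartite graph have finite degrees, and that each finite set $F$ of them has at least $\kappa|F|$ neighbours. Then one can assign $\kappa$ neighbours to every left vertex so that the assigned sets are pairwise disjoint.

**(GUV)** (Guruswami, Umans and Vadhan [20].) Fix $\alpha>0$. For $2\le K\le N$ and $0<\varepsilon<1$ there is a map $\Gamma:[N]\times[d]\to[n]$ with
$$d=O\big((\varepsilon^{-1}\log N\log K)^{1+1/\alpha}\big),\qquad n\le d^2K^{1+\alpha},$$
such that $|\Gamma(F\times[d])|\ge(1-\varepsilon)d|F|$ whenever $|F|\le K$. Its table is computable in time polynomial in $N$ and $d$.

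**(S)** (Shamir [21], see also [22].) Let $\Phi$ be a formula in conjunctive normal form in $T$ Boolean variables, and let $A\subset\{0,\dots,T-1\}$. For binary words $u$ put
$$\operatorname{val}(u)=\begin{cases}\Phi(u),&|u|=T,\\ \max\{\operatorname{val}(u0),\operatorname{val}(u1)\},&|u|\in A,\\ \tfrac12(\operatorname{val}(u0)+\operatorname{val}(u1)),&|u|<T,\ |u|\notin A.\end{cases}$$
Every language in PSPACE has a polynomial-time map to pairs $(\Phi,A)$ which gives $\operatorname{val}(\emptyset)\ge2/3$ on members and $\operatorname{val}(\emptyset)\le1/3$ on non-members. To get this form from a public-coin interactive proof, let the prover finally announce all gate values of the verifier's circuit, and let $\Phi$ check them.

**(M)** (Davis, Putnam, Robinson and Matiyasevich, see [23].) From a program enumerating $S\subset\mathbb N^r$ one can compute an integer polynomial $P$ such that $u\in S$ if and only if $P(u,y)=0$ for some tuple $y$ of natural numbers.

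## 3. The Main Results

We first state the characterization. Its proof is assembled at the end of the section.

**Theorem 3.1.** *For a finitely generated group $G$, the following are equivalent.*

1. *$G$ is amenable.*
2. *Solvability of two-sided systems over $G$ is decidable.*
3. *Solvability of one-sided systems over $G\times G$ is decidable.*
4. *Every finite value of a one-sided system over $G$ is rational.*

*If $\mathrm P\ne\mathrm{PSPACE}$, they are also equivalent to:*

5. *Solvability of one-sided systems over $G$ is decidable in polynomial time.*

Put $\Omega=G\times[n]$. An *averaging operator* on $\ell^\infty(\Omega)$ is an operator of the form
$$(Df)(g,j)=\frac1\Delta\sum_{e=1}^{\Delta}f\big(g\,w_{j,e},\,\pi(j,e)\big),$$
where the $w_{j,e}$ are words and $\pi(j,e)\in[n]$. It is positive, fixes constants and has norm one. A function on $\Omega$ is an $n$-tuple of functions on $G$. Hence rational linear conditions written with averaging operators are one-sided systems.

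**Lemma 3.2.** *Let $G$ be non-amenable. Given $k\ge4$, one can compute in time polynomial in $k$ an integer $n$ and averaging operators $D_0,D_1,D_2$ on $\ell^\infty(\Omega)$, with a common $\Delta$, that have the following property. There exists a map $\varphi:\Omega\to\Omega\times\{0,1,2\}$ such that*
$$\big(D_a\mathbf 1_{\varphi^{-1}(\omega,a)}\big)(\omega)\ge1-\frac3k\qquad\text{for all }\omega\in\Omega,\ a\in\{0,1,2\}. \tag{2}$$

The map $\varphi$ need not be equivariant or computable.

**Proof.** *Parameters.* Take a symmetric generating list, padded with the identity to length $2^p$. By (K), there is a rational $c\in(0,1)$ with $\|P\|^2\le2^{-pc}$. For $q=2^{p\ell}$, let $\xi\mapsto w(\xi)$ be a bijection from the field $\mathbb F_q$ onto the words of length $\ell$ in this list. For finite $U\subset G$,
$$\sum_{g\in G}\big|\{\xi:gw(\xi)\in U\}\big|^2=q^2\|P^\ell\mathbf 1_U\|_2^2\le q^{2-c}|U|. \tag{3}$$

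Assume $q^c\ge k^2$. Choose $\Theta\subset\mathbb F_q$ with $|\Theta|=k$, and put $K=\lceil k^3q^{2-c}\rceil\le kq^2$. Apply (GUV) to the set $\mathbb F_q^2\times\Theta$, with $\alpha=c/4$ and $\varepsilon=1/k$. This gives a map $\Gamma:\mathbb F_q^2\times\Theta\times[d]\to[n]$. Since $(2-c)(1+c/4)\le2-c/2$, we have
$$n\le C_1(k\log q)^{C_1}q^{2-c/2},$$
where $C_1$ depends only on $c$. So there is a constant $C_2$ such that $q\ge k^{C_2}$ implies both $q^c\ge k^2$ and $3n\le q^2$. Take the least $q=2^{p\ell}\ge k^{C_2}$. All these data are computable in time polynomial in $k$.

*Expansion.* Form a bipartite graph with left side $G\times\mathbb F_q^2$ and right side $\Omega$. For each $\theta\in\Theta$ and $e\in[d]$, join $(g,\xi,\eta)$ to
$$\big(g\,w(\xi+\theta\eta),\ \Gamma(\xi,\eta,\theta,e)\big).$$
Each left vertex has $\Delta=kd$ edges, counted with multiplicity.

Let $F$ be a finite set of left vertices. For $h\in G$ set
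$$F_h=\{(\xi,\eta,\theta):(h\,w(\xi+\theta\eta)^{-1},\xi,\eta)\in F\},\qquad U=\{h:|F_h|>K\}.$$
Then $\sum_h|F_h|=k|F|$, so $|U|\le k|F|/K$.

For a left vertex $v=(g,\xi,\eta)$, let $r(v)$ be the number of $\theta\in\Theta$ with $gw(\xi+\theta\eta)\in U$. If $\theta\ne\theta'$, the map $(\xi,\eta)\mapsto(\xi+\theta\eta,\xi+\theta'\eta)$ permutes $\mathbb F_q^2$. Hence (3) gives
$$\sum_v r(v)(r(v)-1)\le k^2q^{2-c}|U|\le|F|.$$
As $r\le1+r(r-1)$, it follows that
$$\sum_{h\in U}|F_h|=\sum_{v\in F}r(v)\le2|F|.$$
The neighbours of $F$ in $\{h\}\times[n]$ form the set $\{h\}\times\Gamma(F_h\times[d])$. Counting only those with $h\notin U$, we see that $F$ has at least
$$(1-1/k)\,d\,(k-2)|F|\ge(k-3)d\,|F|$$
neighbours. By (H), the left vertices can be assigned pairwise disjoint sets of $(k-3)d$ neighbours.

*The operators.* Fix an injection $\iota:[n]\times\{0,1,2\}\to\mathbb F_q^2$. Let $(D_af)(g,j)$ be the average of $f$ over the endpoints of the $kd$ edges at $(g,\iota(j,a))$. Let $\varphi$ equal $((g,j),a)$ on the set assigned to that vertex, and define it arbitrarily elsewhere. Then (2) holds. □

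**Lemma 3.3.** *For $k=12$, the operator $\mathbf D=(D_0,D_1,D_2):\ell^\infty(\Omega)\to\ell^\infty(\Omega)^3$ has a linear right inverse $B$ with $\|B\|\le2$, for the supremum norms.*

**Proof.** Define $J(f_0,f_1,f_2)(\omega')=f_a(\omega)$, where $\varphi(\omega')=(\omega,a)$. Then $\|J\|\le1$, and (2) gives $\|\mathbf DJ-I\|\le2\cdot\frac3{12}=\frac12$. Put $B=J(\mathbf DJ)^{-1}$. □

We now use these operators as the symbols of a stack.

**Theorem 3.4.** *Let $G$ and $H$ be finitely generated non-amenable groups. Solvability is undecidable for two-sided systems of equations over $G$, and for one-sided systems of equations over $G\times H$. In both cases the set of solvable systems is not c.e. This remains true if the bounds $-1\le x_i\le1$ are added.*

**Proof.** In both cases we have a set $Y$ with two commuting free right actions of non-amenable groups. In the first, $Y=G$, with the actions $y\mapsto yg$ and $y\mapsto g^{-1}y$. In the second, $Y=G\times H$, with the actions of the two factors.

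Apply Lemma 3.2 with $k=12$ to the two groups, obtaining integers $n$ and $n'$. On $V=\ell^\infty(Y\times[n]\times[n'])$, let $D_a$ operate through the first action and the index in $[n]$. Let the operators $E_a$ of the second group operate through the second action and the index in $[n']$. Every $D_a$ commutes with every $E_b$. Applying Lemma 3.3 on each orbit, we find right inverses $B,B':V^3\to V$ of $(D_a)_a$ and $(E_a)_a$, of norm at most $2$. For a word $u=a_1\cdots a_r$, write $D_u=D_{a_1}\cdots D_{a_r}$, and define $E_u$ likewise.

Consider a deterministic machine with two stacks over $\{0,1,2\}$, whose tops are written on the right. In each non-halting state $s$, it pops a symbol $a$ from a stack specified by $s$. It then pushes words $u,v$ on the first and second stacks and enters a state $s'$, where $u,v,s'$ depend on $(s,a)$. The symbol $2$ marks the bottom and is restored whenever it is popped. The initial configuration is $(s_0,2,2)$. Such machines simulate Turing machines [24], so the set of those that never halt is not c.e.

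Introduce an unknown $x_s\in V$ for each state. For every non-halting $s$ and every $a$, impose
$$D_ax_s=\tfrac14D_uE_vx_{s'}\qquad\text{or}\qquad E_ax_s=\tfrac14D_uE_vx_{s'}, \tag{4}$$
according as $s$ reads the first or the second stack. Impose also
$$x_{\rm halt}=1. \tag{5}$$

The system (4)–(5) always has a solution of norm at most one. To see this, replace $x_{\rm halt}$ by $1$, and replace each other $x_s$ by the image under $B$ or $B'$ of its three right-hand sides in (4). This map has Lipschitz constant at most $1/2$ and preserves the unit ball. Its fixed point is a solution.

Now let $x$ be any bounded solution of (4), and let $(s_t,U_t,V_t)$ be the configuration after $t$ steps. If a step leads from $(s,Ua,V')$ to $(s',Uu,V'v)$, then commutation gives
$$D_{Ua}E_{V'}x_s=D_UE_{V'}D_ax_s=\tfrac14D_{Uu}E_{V'v}x_{s'}.$$
The same computation applies to the second stack. By induction,
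$$D_2E_2x_{s_0}=4^{-t}D_{U_t}E_{V_t}x_{s_t}. \tag{6}$$
If the machine never halts, letting $t\to\infty$ shows that the left side is $0$. If it halts at time $t$ and (5) holds, the left side is the constant $4^{-t}$.

Hence (4), (5) and the equation $D_2E_2x_{s_0}=0$ have a common solution if and only if the machine never halts. In that case there is one of norm at most one. □

For one-sided systems over $G$ itself, we begin with an arithmetic obstruction to any reduction to finite rational programs.

**Theorem 3.5.** *If $G$ is non-amenable, every real algebraic number $\beta$ is the value of a one-sided system of equations over $G$. Indeed, the system is solvable and all its solutions have $x_1\equiv\beta$.*

**Proof.** Let $p$ be the minimal polynomial of $\beta$. Choose a rational $\tau>0$ such that every other complex root is at distance more than $2\tau$ from $\beta$. Choose a rational $r$ with $|\beta-r|\le\tau/4$. The rational polynomial $f(z)=p(r+\tau z)$ has the simple root $\eta=(\beta-r)/\tau$, with $|\eta|\le1/4$. Its other roots have modulus greater than $1$.

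With the operators of Lemma 3.3 and an unknown $y\in\ell^\infty(\Omega)$, impose
$$f(D_0)y=0,\qquad D_1y=1,\qquad x_1(g)=r+\tau\,(D_1D_0y)(g,1).$$
The contraction $y\mapsto B(\eta y,1,0)$ has a fixed point. It satisfies $D_0y=\eta y$ and $D_1y=1$, so the system is solvable.

Conversely, $D_0-\zeta$ is invertible on complex $\ell^\infty(\Omega)$ whenever $|\zeta|>1$. Thus $f(D_0)y=0$ forces $D_0y=\eta y$. Every solution therefore has $D_1D_0y=\eta$ and $x_1\equiv\beta$. □

The next result uses the polynomial bound in Lemma 3.2.

**Theorem 3.6.** *If $G$ is non-amenable, the approximate problem over $G$ is PSPACE-hard. Hence so is solvability of boxed one-sided systems.*

**Proof.** Let $(\Phi,A)$ be as in (S), with $T\ge1$ variables and $m\ge1$ clauses. Apply Lemma 3.2 with $k=90mT$, and put $\varepsilon=3/k$. The unknowns are functions $\Omega\to[0,1]$: they are $z^t_j$ for $1\le j\le t\le T$, $v^t$ for $0\le t\le T$, and $y_c$ for each clause $c$. For a literal $\lambda$, let $\lambda(z^T)$ be the corresponding function $z_j^T$ or $1-z_j^T$.

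For $t<T$, $a\in\{0,1\}$ and $j\le t$, impose
$$|D_az_j^{t+1}-z_j^t|\le\varepsilon,\qquad|D_az_{t+1}^{t+1}-a|\le\varepsilon, \tag{7}$$
$$v^t\ge D_av^{t+1}-\varepsilon\ \ (t\in A),\qquad v^t\ge\tfrac12(D_0+D_1)v^{t+1}-\varepsilon\ \ (t\notin A). \tag{8}$$
Impose further
$$y_c\le1-\lambda(z^T)\ \ (\lambda\in c),\qquad v^T\ge1-\sum_cy_c,\qquad v^0\le\tfrac13. \tag{9}$$

*Suppose that $\operatorname{val}(\emptyset)\le1/3$.* Define words $u_t(\omega)\in\{0,1\}^t$ recursively, starting from the empty word. If $\varphi(\omega')=(\omega,a)$ with $a\in\{0,1\}$, put $u_{t+1}(\omega')=u_t(\omega)a$. Otherwise choose $u_{t+1}(\omega')$ arbitrarily. Set
$$z^t(\omega)=u_t(\omega),\qquad v^t(\omega)=\operatorname{val}(u_t(\omega)),$$
and let $y_c(\omega)$ be $1$ if $u_T(\omega)$ falsifies $c$, and $0$ otherwise. Then (9) holds. If a function $f:\Omega\to[0,1]$ is constant on $\varphi^{-1}(\omega,a)$, then by (2) the number $(D_af)(\omega)$ is within $\varepsilon$ of that constant. This gives (7) and (8).

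*Suppose that some $[0,1]$-valued functions satisfy (7)–(9) up to an additional error $\varepsilon$.* Fix $\omega_0\in\Omega$. For a binary word $u$, put $L_u(f)=(D_uf)(\omega_0)$. These functionals are positive, with $L_u(1)=1$ and $L_{ua}=L_uD_a$. Induction using (7) gives
$$|L_u(z_j^t)-u_j|\le2t\varepsilon\qquad(|u|=t).$$
If $|u|=T$ and $\Phi(u)=1$, each clause has a true literal, so $L_u(y_c)\le(2T+1)\varepsilon$ for all $c$. Therefore
$$L_u(v^T)\ge\operatorname{val}(u)-\big(m(2T+1)+1\big)\varepsilon.$$
This also holds when $\Phi(u)=0$, because $v^T\ge0$. Backward induction using (8) loses at most $2\varepsilon$ at each step. Since $v^0\le\frac13+\varepsilon$, we obtain
$$\operatorname{val}(\emptyset)\le\tfrac13+\big(m(2T+1)+2T+2\big)\varepsilon\le\tfrac13+7mT\varepsilon<\tfrac23.$$

Finally, multiply (7)–(9) by $k\Delta$. The coefficients become integers of polynomial magnitude, and an error $1/k$ in the new system is an error less than $\varepsilon$ in the old one. Members of the language thus give negative instances, and non-members give positive ones. As PSPACE is closed under complements, the theorem follows. □

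For the approximate problem, no stronger hardness result can hold for all non-amenable groups.

**Proposition 3.7.** *Over a free group of finite rank at least two, the approximate problem is PSPACE-complete.*

**Proof.** Only the upper bound remains. We may use a free generating set. Write the $j$-th inequality at $g$ as $c_{j,g}(x)\le0$. Let $W\ge1$ bound $\sum_\nu|a_\nu|+|b|$ in each inequality, and let $\ell\ge1$ bound the word lengths. Put
$$r=4kW\ell,\qquad I=\{(j,g):|g|\le r\},\qquad\gamma=\min_{0\le x\le1}\ \max_{\iota\in I}c_\iota(x).$$
Positive instances have $\gamma\le0$.

We claim that negative instances have $\gamma>1/(2k)$. We use the sets from the usual proof that trees have property A [25]. Fix an end of the Cayley tree, and let $A(g)$ consist of the first $r$ vertices of the ray from $g$ to that end. Then $|A(g)\triangle A(gh)|\le2|h|$. If $x$ attains $\gamma$, put
$$y(g)=\frac1r\sum_{f\in A(g)}x(f^{-1}g).$$
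For all $j$ and $g$,
$$c_{j,g}(y)\le\frac1r\sum_{f\in A(g)}c_{j,f^{-1}g}(x)+\frac{2W\ell}r\le\gamma+\frac1{2k},$$
which proves the claim.

We separate the two cases by multiplicative weights [26]. Let $\delta=1/(4kW^2)$, and choose a polynomially bounded integer $T\ge4k\delta^{-1}\log|I|$. For $0\le t\le T$ put
$$w_t(\iota)=\prod_{s<t}\big(1+\delta c_\iota(x^s)\big).$$
Here $x^t_i(g)$ is $1$ if the coefficient of $x_i(g)$ in $\sum_\iota w_t(\iota)c_\iota(x)$ is negative, and $0$ otherwise. So $x^t$ minimizes this affine function. Let $\bar x$ be the average of $x^0,\dots,x^{T-1}$, and accept if $\max_\iota c_\iota(\bar x)\le1/(2k)$.

Negative instances are rejected, by the claim. If $\gamma\le0$, then $\sum_\iota w_t(\iota)c_\iota(x^t)\le0$ for all $t$. The total weight never increases, so $w_T(\iota)\le|I|$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$c_\iota(\bar x)\le\frac{\log|I|}{\delta T}+\delta W^2\le\frac1{2k},$$
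and the instance is accepted.

Elements of $I$ and the rational weights have polynomial bit length. Each bit $x_i^t(g)$ can be recomputed when needed by a recursion of depth at most $T$, with polynomial space at each level. □

Exact solvability is much harder in the presence of a free subgroup. Call $K\subset\mathbb R^p$ an *effectively closed convex set* if
$$K=\Big\{t\in[-L,L]^p:\ a_0+\sum_{j=1}^pa_jt_j\ge0\ \text{ for every }a\in\mathcal H\Big\} \tag{10}$$
for some integer $L\ge1$ and some c.e. set $\mathcal H\subset\mathbb Z^{p+1}$.

**Theorem 3.8.** *If $G$ contains a non-abelian free group, every effectively closed convex set is a shadow of a boxed one-sided system over $G$. The system is computable from $L$ and a program enumerating $\mathcal H$. Conversely, over a recursively presented group, every shadow of a boxed system is an effectively closed convex set.*

**Proof.** By (M), there is an integer polynomial $P(u,v,y)$ such that, for $u,v\in\mathbb N^{p+1}$, we have $u-v\in\mathcal H$ exactly when $P(u,v,y)=0$ for some $y$. Write $z=(u,v,y)\in\mathbb N^k$ and $t_0=1$, and put
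$$Q_t(z)=\sum_{j=0}^p(u_j-v_j)t_j+L\,P(z)^2\sum_{j=0}^p(u_j+v_j).$$
For $t\in[-L,L]^p$, this is non-negative wherever $P(z)\ne0$. Hence $t\in K$ if and only if $Q_t\ge0$ on $\mathbb N^k$.

Let $\mathcal V$ be the finite-dimensional space of real polynomials in $z$ of degree at most $2\deg P+1$, normed by the largest absolute value of a coefficient. For $i\in[k]$, define $(M_if)(z)=\theta f(z+e_i)$, with a rational $\theta>0$ so small that all $\|M_i\|\le1$. Choose an integer $C$ with $\|Q_t\|\le C$ for $t\in[-L,L]^p$.

Let $s_0,\dots,s_k$ freely generate a subgroup $F$ of $G$. It suffices to work over $F$. The unknowns are $t(g)\in[-L,L]^p$, numbers $m_0(g),\dots,m_k(g)\in[0,1]$, and the coefficients of a polynomial $x(g)\in\mathcal V$ with $\|x(g)\|\le C$. Put $\sigma=m_0+\dots+m_k$, and impose
$$\begin{aligned}\sigma(gs_i)&\le m_i(g)&&(0\le i\le k),\\ \|x(gs_0)-Q_{t(g)}\|&\le2C\,m_0(g),\\ \|x(gs_i)-M_ix(g)\|&\le2C\,m_i(g)&&(1\le i\le k),\\ x(g)|_{z=0}&\ge0.\end{aligned} \tag{11}$$
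Since $Q_t$ is affine in $t$, this is a boxed one-sided system.

Let $t\in K$. Put $m_i(g)=1$ if the reduced word of $g$ ends in $s_i^{-1}$, and $m_i(g)=0$ otherwise. Put $x(g)=M_{i_r}\cdots M_{i_1}Q_t$, where $s_{i_1}\cdots s_{i_r}$ is the longest suffix of $g$ made of the letters $s_1,\dots,s_k$. If $m_i(g)=0$, appending $s_i$ causes no cancellation, and the left sides of the conditions with index $i$ vanish. If $m_i(g)=1$, those conditions follow from $\sigma\le1$ and $\|x\|\le C$. Finally, $x(g)|_{z=0}=\theta^rQ_t(e_{i_1}+\dots+e_{i_r})\ge0$. So $t$ lies in the shadow.

Now take any solution of (11) with $t$ constant. The first condition gives $\sigma(gs_i)\le\sigma(g)$ and $\sigma(gs_0)+\sigma(gs_1)\le\sigma(g)$. The latter inequality forces $\inf\sigma=0$. For $z=e_{i_1}+\dots+e_{i_r}$, the next two conditions give
$$\big\|x(gs_0s_{i_1}\cdots s_{i_r})-M_{i_r}\cdots M_{i_1}Q_t\big\|\le2C(r+1)\sigma(g).$$
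Taking constant coefficients, we get $\theta^rQ_t(z)\ge-2C(r+1)\sigma(g)$ for every $g$. Thus $Q_t(z)\ge0$ for all $z\in\mathbb N^k$, and $t\in K$.

For the converse, introduce real variables $x_i(w)$ for all words $w$. Enumerate all instances of (1), the equations $x_i(w)=t_i$ for $i\le p$, and the equations $x_i(w)=x_i(w')$ for words that are equal in the group. Take the first $N$ conditions, with the box bounds on $t$ and on the variables occurring. Their projection to $t$-space is a rational polytope $K_N$, computable by Fourier-Motzkin elimination. By compactness the shadow is $\bigcap_NK_N$, which has the form (10). □

**Proof of Theorem 3.1.** If $G$ is amenable, so is $G\times G$, and Proposition 2.1 gives statements 2–5. If $G$ is not amenable, statements 2 and 3 fail by Theorem 3.4, and statement 4 fails by Theorem 3.5. By Theorem 3.6, statement 5 would then imply $\mathrm P=\mathrm{PSPACE}$. □

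## 4. Applications

Over an amenable group, Proposition 2.1 and finite-dimensional duality give Farkas and Kuhn-Tucker theorems with finitely many rational multipliers. A system has either a rational constant solution or a rational multiplier $y\ge0$ with $y\bar A=0$ and $yb<0$. Likewise, if the zero function is a solution, it is optimal exactly when some rational $y\ge0$ satisfies $y\bar A=(1,0,\dots,0)$ and $yb=0$.

To cover other possible forms of these theorems, say that a property of systems *has certificates* if there is an algorithm, reading a system and a finite string, which accepts some string exactly when the system has the property. The certificates are *short* if the lengths of the strings and the running time are polynomially bounded.

**Theorem 4.1.** *Let $G$ be finitely generated and non-amenable.*

1. *For boxed two-sided systems over $G$, neither solvability nor optimality of the zero function has certificates. The same holds for boxed one-sided systems over $G\times G$.*
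2. *For boxed one-sided systems over $G$, neither solvability nor unsolvability has short certificates, unless $\mathrm{NP}=\mathrm{PSPACE}$.*

**Proof.** A property with certificates is c.e., so the first assertion on solvability follows from Theorem 3.4.

For optimality, take the equations (4) without (5), together with
$$x_1(y)=(D_2E_2x_{s_0})(y,1,1)\qquad(y\in Y),$$
and bound all unknowns by one in absolute value. The zero function is a solution. If the machine never halts, (6) gives $x_1\equiv0$ for every solution. If it halts at time $t$, the solution of (4)–(5) constructed earlier gives $x_1\equiv4^{-t}>0$. So zero is optimal exactly when the machine never halts, and this property is not c.e.

The second assertion follows from Theorem 3.6, since PSPACE is closed under complements. □

**Corollary 4.2.** *Solvability of boxed one-sided systems is undecidable over every finitely generated group containing a non-abelian free group, or a direct product of two non-amenable groups. In particular, over a finitely generated linear group it is decidable if and only if the group is amenable.*

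**Proof.** In Theorem 3.8, take $p=1$, and let $\mathcal H$ be $\{(-1,0)\}$ if a given machine halts and empty otherwise. Add the equations $x_1(gs)=x_1(g)$ for the generators $s$ of $G$. The resulting system is solvable exactly when the machine never halts.

For products, use Theorem 3.4 and the fact that a non-amenable group has a finitely generated non-amenable subgroup. The last assertion follows from the Tits alternative [27] and Proposition 2.1. □

**Corollary 4.3.** *If a finitely generated group contains a non-abelian free group, every real number $\beta$ which is the infimum of a c.e. set of rationals is the value of a boxed one-sided system over it. In particular, some values are not computable.*

**Proof.** Apply Theorem 3.8 to $[-L,\beta]$, with $L>|\beta|$, and force $x_1$ to be constant as above. A non-computable example is $\beta=-\sum_{i\in S}4^{-i}$, where $S$ is c.e. and undecidable. □

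**Remark 4.4.** The results on exact solvability also hold for vector-valued unknowns. Let $R$ be a Dedekind complete vector lattice and $0<u\in R$. Replace each $b$ in (1) by $bu$, and ask for order bounded $R$-valued solutions. A scalar solution $x$ gives the solution $xu$. Conversely, $u$ and the values of an $R$-valued solution lie in some order interval $[-e,e]$. The ideal generated by $e$ is Archimedean with an order unit, so it has a positive linear functional $\psi$ with $\psi(u)=1$. Composing with $\psi$ gives a bounded scalar solution.

## 5. Conclusions

Among finitely generated groups, the amenable ones are exactly those for which two-sided linear programming is decidable. They are also exactly those for which all finite optimal values are rational. For two-sided systems, the failure of the Farkas and Kuhn-Tucker theorems without amenability cannot be repaired by any finite, mechanically checkable certificates.

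For one-sided systems we proved PSPACE-hardness over every finitely generated non-amenable group. We proved undecidability only when the group contains a non-abelian free group or a product of two non-amenable groups. Whether one-sided solvability is undecidable over all the remaining non-amenable groups is left open.
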